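# An Elementary Hardness Proof for Multifaceted Network Influence

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multifaceted campaign spreads several pieces of information independently through a network, and a user adopts it with a probability that is logistic in the number of pieces received. The Optimal Influential Pieces Assignment ($\mathcal{OIPA}$) problem asks how to distribute the pieces among promoters under a budget. Li, Fan, Ovchinnikov and Karras proved that $\mathcal{OIPA}$ has no polynomial-time $\frac12 n^{1-\varepsilon}$-approximation unless NP = ZPP. Their proof rests on Håstad's inapproximability theorem for Maximum Clique, and hence on probabilistically checkable proofs.**

**This paper proves the theorem without any earlier inapproximability result. We reduce directly from Exact Cover by 3-Sets, using one counting inequality and Hoeffding's bound. For every fixed $\varepsilon\in(0,1)$, the proof excludes a polynomial-time $n^{1-\varepsilon}$-approximation on networks of $n$ users unless P = NP. This holds even if the logistic slope is 1 and both the budget and the number of pieces are at most $n^{\varepsilon}$. Our instances use fractional edge probabilities, as the model permits.**

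## I. Introduction

A campaign on a social network may need to reach a user with many different messages before that user acts. Classical *Influence Maximization* (IM) [6] selects promoters for a single message. Li et al. [8] introduced $\mathcal{OIPA}$ to model campaigns with many pieces and a common budget. Their main hardness result [8, Theorem 1] states that, for every $\varepsilon>0$, a polynomial-time approximation within a factor of $\frac12 n^{1-\varepsilon}$ would imply NP = ZPP.

However, the gap in their proof is inherited from Maximum Clique. A complete argument along that route includes Håstad's theorem [4] and the theory of probabilistically checkable proofs (PCPs) behind it. We know of no earlier proof that avoids this machinery.

In this paper, we show that the independence of the pieces creates the gap by itself. We let every piece attempt the same exact cover instance, with a budget of one cover per piece. If no attempt succeeds, the pieces miss at least half an element on average, however the budget is divided. Over $\ell$ pieces, this lowers the expected number that an audience member receives by an amount linear in $\ell$, whereas random fluctuations have order at most $\sqrt{\ell}$. A logistic function centered between the two expectations tells the cases apart.

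The paper makes two contributions:

- It proves the hardness theorem of [8] at full strength through one short lemma. The only outside results are the NP-completeness of Exact Cover by 3-Sets and Hoeffding's inequality.
- The same proof shows that, assuming P ≠ NP, hardness persists with slope $\beta=1$ and at most $n^\varepsilon$ pieces and assignments. The original reduction uses a growing slope and linearly many pieces and assignments.

Section II discusses earlier work, and Section III fixes the model. Section IV contains the proof, and Section V concludes. The branch-and-bound algorithms of [8] are a separate matter and are not treated here.

## II. Related Work

Two lines of research bear on our proof.

**Reductions from Maximum Clique:** Li et al. [8] create one piece and two promoters for each vertex of a graph, so that the target users who receive every piece correspond to a clique. They then determine the form of an optimal plan and invoke [4]. Earlier, Clifford and Popa [2] reduced Maximum Clique to a closely related problem, in which one set is chosen from each of several collections to maximize the intersection. Zuckerman [10] derandomized Håstad's theorem, so the assumption P ≠ NP is also attainable along this route.

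These reductions carry an existing gap over to a new problem. Ours starts from a decision problem with no gap, and it needs no structural analysis of optimal plans.

**Non-submodular IM:** Kempe et al. [6] encode covering problems by edges from sets to their elements. For general threshold diffusion, they obtain $n^{1-\varepsilon}$ hardness by attaching a large population that becomes active only when all elements are covered. We borrow both the encoding and the padding from them. Schoenebeck and Tao [9] and Q. Li et al. [7] amplify mild non-submodularity by gadgets inside the diffusion process.

Those arguments require non-submodular activation within a single cascade. In $\mathcal{OIPA}$, each piece follows an ordinary independent cascade, so no such gate is available. We replace it by independent repetition followed by a threshold test, the familiar method of error reduction for randomized algorithms. Our observation is that $\mathcal{OIPA}$ performs this test by definition, and that exact cover makes the test sound under every division of the budget.

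## III. Preliminaries

We recall the model of [8] (Sections III-A and III-B) and state the two standard facts that we use (Section III-C).

### A. Topic-aware Influence Model

A network is a directed graph $G(V,E)$ with $n=|V|$ users and a set $Z$ of topics [1]. Each edge $e$ carries a vector $\mathbf p(e)\in[0,1]^Z$. A *piece* $\mathbf t$ is a probability distribution over $Z$.

A piece spreads from a seed set $S$ by an independent cascade. The seeds start out active. Each user, upon becoming active, tries each outgoing edge $e$ once and activates its endpoint with probability $\mathbf t\cdot\mathbf p(e)$, independently of all other trials. A user who is eventually active *receives* the piece. As in [8], the cascades of different pieces are mutually independent.

### B. Problem Definition

An instance consists of a network, pieces $\mathbf t_1,\dots,\mathbf t_\ell$, a promoter pool $V^p\subseteq V$, a budget $k$, and parameters $\alpha,\beta>0$. A *plan* $\bar{\mathcal S}=(S_1,\dots,S_\ell)$ gives each piece $\mathbf t_j$ a seed set $S_j\subseteq V^p$, subject to $\sum_j|S_j|\le k$.

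Let $N_v$ be the number of pieces that user $v$ receives. The *adoption utility* of the plan is

$$
\sigma(\bar{\mathcal S})=\sum_{v\in V}\mathbb E[f(N_v)],
\qquad\text{where } f(0)=0 \text{ and } f(x)=\frac{1}{1+e^{\alpha-\beta x}} \text{ for } x\ge1 .
$$

**Definition 1** ($\mathcal{OIPA}$ [8])**.** *Given an instance, find a plan of maximum adoption utility, denoted $OPT$. An algorithm approximates $\mathcal{OIPA}$ within a factor $\rho$ if it always returns a plan of utility at least $OPT/\rho$.*

### C. Standard Tools

An instance of *Exact Cover by 3-Sets* ($\mathcal{X3C}$) is a set $U$ of $3q$ elements and a family $F$ of three-element subsets of $U$, called *triples*. An *exact cover* is a subfamily of $q$ triples whose union is $U$. Deciding whether one exists is NP-complete [3, Problem SP2].

*Hoeffding's inequality* [5] states the following. If $N$ is a sum of $\ell$ independent $\{0,1\}$-valued random variables and $t>0$, then each of the events $N\ge\mathbb E[N]+t$ and $N\le\mathbb E[N]-t$ has probability at most $e^{-2t^2/\ell}$.

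## IV. Problem Analysis

We prove the hardness theorem in Section IV-A and comment on its scope in Section IV-B.

### A. Hardness and Approximability

Fix $\varepsilon\in(0,1)$. Given an $\mathcal{X3C}$ instance $(U,F)$ with $|U|=3q$, put

$$
s=|U|+|F|,\qquad n=s^{\lceil 5/\varepsilon\rceil},\qquad p=\frac1{2s},\qquad g(c)=1-(1-p)^c .
$$

We may assume that $s\ge100$ and $e^{-s/12}\le\frac1{2n}$, since the remaining instances have bounded size and can be solved by exhaustive search. We build an $\mathcal{OIPA}$ instance as follows.

1) The users are the triples in $F$, the elements of $U$, and an *audience* of $n-s$ further users. The promoter pool is $F$.
2) There are $\ell=24s^3$ pieces, each devoted to a topic of its own. The budget is $k=q\ell$.
3) Each triple has an edge of probability $1$ to each of its three elements. Each element has an edge of probability $p$ to each audience member. These probabilities are the same for all topics.
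4) The logistic parameters are $\beta=1$ and $\alpha=\ell\, g(3q)-s^2$.

Here $\alpha\ge\ell p-s^2>0$, and $\alpha$ is a rational number with $O(s\log s)$ bits. Thus the instance is valid and can be built in polynomial time. Moreover, $\ell\le k\le 8s^4\le s^5\le n^\varepsilon$.

**Lemma 1.** *(a) If $(U,F)$ has an exact cover, then $OPT\ge n/4$. (b) A plan in which no $S_j$ is an exact cover has utility at most $s+1$.*

*Proof.* Fix a plan and an audience member $v$. Let $c_j$ be the number of elements covered by the triples in $S_j$. Piece $\mathbf t_j$ activates exactly these elements, so it reaches $v$ with probability $g(c_j)$. Hence $N_v$ is a sum of $\ell$ independent indicators, with mean $\sum_j g(c_j)$. Since $2s^4/\ell=s/12$, Hoeffding's inequality gives

$$
\Pr\big[N_v\le \mathbb E[N_v]-s^2\big]\le\frac1{2n},
\qquad
\Pr\big[N_v\ge \mathbb E[N_v]+s^2\big]\le\frac1{2n}. \tag{1}
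$$

(a) Let every $S_j$ be an exact cover, which uses exactly the budget. Then $\mathbb E[N_v]=\ell\,g(3q)=\alpha+s^2$. By (1), with probability at least $1-\frac1{2n}$ we have $N_v>\alpha$, and so $f(N_v)\ge\frac12$. Summing over the audience yields

$$
OPT\ge(n-s)\Big(1-\frac1{2n}\Big)\frac12\ge\frac n4 .
$$

(b) We have $c_j\le3q$ and $c_j\le3|S_j|$. Equality in both would make $S_j$ an exact cover. Therefore

$$
2c_j\le 3q+3|S_j|-1\qquad\text{for every } j .
$$

Summing over $j$ and using $\sum_j|S_j|\le q\ell$, we obtain

$$
\sum_{j=1}^{\ell}(3q-c_j)\ge\frac\ell2 . \tag{2}
$$

Each uncovered element lowers $g$ by at least $\frac1{4s}$, because for $0\le c<3q\le s$,

$$
g(c+1)-g(c)=p(1-p)^c\ge p(1-cp)\ge\frac1{4s}.
$$

Together with (2), this gives

$$
\mathbb E[N_v]\le \ell\,g(3q)-\frac{\ell}{8s}=\alpha-2s^2 .
$$

By (1), outside an event of probability at most $\frac1{2n}$ we have $N_v<\alpha-s^2$, and then $f(N_v)\le e^{N_v-\alpha}\le e^{-s^2}\le\frac1{2n}$. Thus $\mathbb E[f(N_v)]\le\frac1n$. The whole audience contributes at most $1$ to the utility, and the other $s$ users contribute at most $s$. □

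The hardness theorem now follows.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ be fixed. Unless P = NP, no polynomial-time algorithm approximates $\mathcal{OIPA}$ within a factor of $n^{1-\varepsilon}$, where $n$ is the number of users. This holds even for instances with $\beta=1$ and $\ell\le k\le n^\varepsilon$.*

*Proof.* Run such an algorithm on the instance above. If $(U,F)$ has an exact cover, then by Lemma 1(a) the returned plan has utility at least

$$
\frac{n/4}{n^{1-\varepsilon}}=\frac{n^\varepsilon}{4}\ge\frac{s^5}{4}>s+1 .
$$

By Lemma 1(b), one of its seed sets is an exact cover. If $(U,F)$ has no exact cover, no seed set can be one. Inspecting the $\ell$ seed sets therefore decides $\mathcal{X3C}$ in polynomial time. □

### B. Scope of the Result

**The original statement.** Theorem 1 implies [8, Theorem 1]. An approximation within $\frac12n^{1-\varepsilon}$ is also one within $n^{1-\varepsilon}$, and P = NP implies NP = ZPP. In the reduction of [8], the symbol $n$ equals the number of pieces, the budget, and a third of the number of users. Each of these quantities is at most $|V|$ in our instances, so the implication holds under each reading. Lemma 1 also rules out algorithms that only estimate $OPT$, since it separates $OPT\ge n/4$ from $OPT\le s+1$.

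**Tightness.** The exponent in Theorem 1 cannot be raised to $1$. Let $r=\min\{k,\ell\}$. No user can receive more than $r$ pieces, so $OPT\le n f(r)$. Giving $r$ different pieces to a single promoter yields utility at least $f(r)$ from that promoter alone, which is an $n$-approximation.

**One piece per promoter.** Definition 1 allows a promoter to carry several pieces, but Theorem 1 does not depend on this. Replace each triple by $\ell$ identical promoters, and shrink the audience to keep $n$ users in total. At most $\ell s=24s^4\le n/4$ users then lie outside the audience. In Lemma 1(a), each piece uses its own copies, and the bound $n/4$ still holds. In Lemma 1(b), reading each copy as its triple, the bound becomes $24s^4+1$. This is less than $s^5/4$ for $s\ge100$, so the proof of Theorem 1 applies to pairwise disjoint seed sets as well.

## V. Conclusion & Future Work

We derived the $n^{1-\varepsilon}$ inapproximability of $\mathcal{OIPA}$, under P ≠ NP, from the NP-completeness of exact cover. A counting inequality controls how the pieces share the budget, and their independence turns a loss of half an element per piece into the loss of almost the entire audience.

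The proof uses the randomness of the cascades in an essential way. The reduction of [8] needs only edge probabilities $0$ and $1$. That restriction is not part of the theorem stated there, and our argument does not recover it. We leave open whether this deterministic special case also has a PCP-free hardness proof.
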